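# Limits of Covariance-Weighted Projection: Sharp Dimension Thresholds for Inference on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a regression coefficient lies on a manifold, covariance-weighted projection onto the tangent space promises shorter confidence intervals for its linear functionals. We determine how much of this gain follows from smoothness alone. The manifold is known, has dimension $d=o(N)$, and is given by a bi-Lipschitz chart with bounded Hölder norm of order $s\ge1$. The design and noise are sub-Gaussian, the design covariance is well conditioned, and the loading has unit norm. If $d\ll N^{(s-1)/s}$, the tangent-space length is attainable up to $o(N^{-1/2})$ without any model for the covariance. If $d\gg N^{(s-1)/s}$, every such manifold has a vanishing smooth perturbation on which the minimax length under a known Gaussian design is the Euclidean one, including the constant. If the covariance is unknown and the ambient dimension is at least of order $d^2$, the minimax length, in the worst case over manifolds and loadings, is of order $N^{-1/2}+(d/N)^{(s+1)/2}$. This gives a second threshold at $d\asymp N^{s/(s+1)}$. The lower bounds apply to small perturbations of low-rank matrix manifolds, not to those manifolds themselves.

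*Key words and phrases:* Confidence interval; Debiasing; Manifold constraint; Minimax lower bound; Unknown design covariance

## 1. Introduction

Structural knowledge about a regression coefficient is expected to sharpen inference. Consider the model

$$y_i=\langle Z_i,\Theta\rangle+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where the vectorized covariate $Z_i\in\mathbb R^p$ has covariance $\Sigma$, the noise has variance $\sigma^2$, and $\Theta$ lies on a known $d$-dimensional manifold $\mathcal M$. The target is $\Delta_A=\langle A,\Theta\rangle$ for a given unit vector $A$.

Debiasing along $\Sigma^{-1}A$ ignores the manifold and gives the variance $V_{\rm euc}=\sigma^2A^\top\Sigma^{-1}A$. Ke, Song, Zhao and Wang (2026) project this direction onto the tangent space in the $\Sigma$-metric and obtain a variance $V_{\rm tan}\le V_{\rm euc}$. Their Theorem 3 and Remark 5 present $(V_{\rm tan}/N)^{1/2}$ as the benchmark for interval length on any $C^1$ manifold.

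Their feasible estimator reaches this benchmark under high-level conditions. These include a root-$N$ consistent estimate of $\Sigma$ in operator norm and a negligible error from estimating the tangent space. They give sufficient conditions for Tucker regression with Kronecker covariance.

This leaves two questions about the general framework. For which dimensions can any procedure attain the benchmark? And how accurately must $\Sigma$ be known? We answer both for Hölder classes of manifolds.

### 1.1 Related work

Tangent-space variances arise as constrained Cramér–Rao bounds (see Do and Lozano, 2026) and in low-rank inference (Xia and Yuan, 2021; Ma and Xia, 2024). Ritov and Bickel (1990) showed that information bounds can be unattainable in large models.

The closest results concern estimation of an $s$-smooth functional of a $d$-dimensional parameter. The worst-case rate there is $N^{-1/2}+(d/N)^{s/2}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; building on Nemirovski, 2000). Our first threshold has the same exponent as theirs. We borrow two devices from this literature: bumps placed on a packing, and Taylor polynomials evaluated at independent estimates. In (1.1), however, the data also measure $\Theta$ in directions normal to $\mathcal M$. Their lower bound therefore does not apply, and their rate can be beaten.

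For $k$-sparse regression with unknown $\Sigma$, Cai and Guo (2017) obtained the length $N^{-1/2}+k\log p/N$ for one coefficient when $k\le p^\gamma$ with $\gamma<1/2$ and $k\lesssim N/\log p$. We use their joint perturbation of coefficient and covariance, which has a precursor in Ren et al. (2015). Lu (2026) treats unknown covariance for dense coefficients with $p\asymp N$. These results do not involve the smoothness of a constraint.

Our weights are chosen in the spirit of Donoho (1994), Javanmard and Montanari (2014), and Armstrong and Kolesár (2018). The random selection in our lower bounds is a soft-covering argument (Wyner, 1975).

### 1.2 Contributions

All results concern bi-Lipschitz $s$-smooth charts and well-conditioned sub-Gaussian models (Assumptions 1 and 2), with $d=o(N)$.

(1) If $d\gg N^{(s-1)/s}$, we perturb any given manifold so that $V_{\rm tan}$ changes by $o(1)$, while no honest interval improves asymptotically on the Euclidean length in the minimax sense. This holds for any loading and a known Gaussian design.

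(2) Suppose $\Sigma$ is known to within $\rho$ in operator norm and $p\gtrsim d^2$. We show that the minimax length, in the worst case over manifolds and loadings, has order

$$N^{-1/2}+(d/N)^{s/2}\min\{\rho,(d/N)^{1/2}\}.$$

For completely unknown $\Sigma$, this is the smooth-functional rate with one extra derivative. At $s=1$ it is the analogue of the Cai–Guo rate.

(3) We construct intervals that match both lower bounds. They also attain the tangent-space length, up to $o(N^{-1/2})$, whenever $d\ll N^{(s-1)/s}$.

For $p\gtrsim d^2$, the three regimes are as follows. When $s=2$, the thresholds are $N^{1/2}$ and $N^{2/3}$.

| Dimension | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|
| $d\ll N^{(s-1)/s}$ | tangent length attained | tangent length attained |
| $N^{(s-1)/s}\ll d\ll N^{s/(s+1)}$ | Euclidean length in the worst case | Euclidean length in the worst case |
| $N^{s/(s+1)}\ll d\ll N$ | Euclidean length in the worst case | order $(d/N)^{(s+1)/2}$ in the worst case |

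### 1.3 Organization and notation

Section 2 constructs the intervals. Section 3 states the lower and upper bounds and applies them near low-rank matrices. Section 4 concludes. All proofs are in the Supplementary Material, which follows it.

We fix $s\ge1$, $L\ge2$ and $\alpha\in(0,1/2)$, and write

$$q=\lfloor s\rfloor,\qquad \delta=\sqrt{d/N},\qquad z=z_{\alpha/2},$$

where $z_a$ is the upper $a$-quantile of $N(0,1)$. Constants $c,C>0$ depend only on $(s,L,\alpha)$, and all other objects may depend on $N$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a linear or multilinear map. We put $\|u\|_\Sigma^2=u^\top\Sigma u$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $p\ge d$ throughout.

## 2. Higher-order debiasing on a manifold

### 2.1 General setup and the two benchmarks

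Let $\mathcal M=f(\mathbb B)$ for a known chart $f$ that is $q$ times continuously differentiable near $\mathbb B$. Write $\Theta=f(x)$ and define

$$\|f\|_s=\max\Big\{\max_{1\le k\le q}\sup_{u\in\mathbb B}\|f^{(k)}(u)\|,\ \sup_{u\ne v\in\mathbb B}\frac{\|f^{(q)}(u)-f^{(q)}(v)\|}{\|u-v\|^{s-q}}\Big\}.$$

With $J=f'(x)$, the projected direction of Ke et al. (2026) and the two variances are

$$\Phi_x(A)=J(J^\top\Sigma J)^{-1}J^\top A,\qquad V_{\rm tan}(x)=\sigma^2\|\Phi_x(A)\|_\Sigma^2,\qquad V_{\rm euc}=\sigma^2\|\Sigma^{-1}A\|_\Sigma^2.$$

Let $\mathcal Q$ be a class of laws of $(Z_i,\varepsilon_i)$. An interval is *honest* over $\mathcal Q$ if it covers $\Delta_A$ with probability at least $1-\alpha$ for every $x\in\mathbb B$ and every law in $\mathcal Q$. The minimax length is

$$\mathcal L(f,A,\mathcal Q)=\inf_{\mathrm{CI}\ \text{honest}}\ \sup_{x\in\mathbb B,\ P\in\mathcal Q}\mathbb E_{x,P}|\mathrm{CI}|.$$

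### 2.2 Construction of the interval

We expand $f$ at a pilot estimate. The Taylor polynomial can be estimated with small bias. The remainder has size about $\delta^s$ and ranges over a $d$-parameter family, so regression weights can balance it and gain a further factor $\delta$.

Put $F_1=0$, $F_{l+1}=qF_l+1$ and $F=qF_{\lceil s\rceil}+2$. For a tuning parameter $t\ge4/\alpha^2$, set aside $F$ disjoint blocks of size $m=\lfloor N/(2Ft)\rfloor$. The other $n=N-Fm$ observations form the main sample. Let $r=t\sqrt{d/m}$.

**Step 1 (pilot).** Let $\hat x$ be a measurable least squares estimate over $\mathbb B$ from the first block. From the second block, compute

$$\hat\sigma^2=m^{-1}\sum_i\{y_i-\langle Z_i,f(\hat x)\rangle\}^2+tm^{-1/2}.$$

Define $T_k=f^{(k)}(\hat x)/k!$ and

$$R(v)=f(\hat x+v)-f(\hat x)-\sum_{k=1}^qT_k[v,\dots,v],\qquad H=\{v:\|v\|\le r,\ \hat x+v\in\mathbb B\}.$$

**Step 2 (bias reduction).** We estimate $h=x-\hat x$ recursively. The level-one estimate is $0$. Given level-$l$ estimates $\hat h_1,\dots,\hat h_q$ built from disjoint blocks, take a new block and put

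$$X_i=T_1^\top Z_i,\qquad S=\sum_iX_iX_i^\top,\qquad \mathcal E=\{S\succeq mI/(2L^3)\}.$$

The level-$(l+1)$ estimate is zero off $\mathcal E$. On $\mathcal E$ it is

$$\hat h=S^{-1}\sum_iX_i\Big\{y_i-\Big\langle Z_i,\ f(\hat x)+\sum_{k=2}^qT_k[\hat h_1,\dots,\hat h_k]\Big\rangle\Big\}.\tag{2.1}$$

A level-$l$ estimate uses $F_l$ blocks. From $q$ estimates of level $\lceil s\rceil$, again on disjoint blocks, form

$$\widetilde\Theta=f(\hat x)+\sum_{k=1}^qT_k[\hat h_1,\dots,\hat h_k].$$

**Step 3 (balancing).** For weights $w\in\mathbb R^n$ on the main sample, put

$$B_w=A-\sum_iw_iZ_i,\qquad \widehat\Delta_w=\langle A,\widetilde\Theta\rangle+\sum_iw_i\big(y_i-\langle Z_i,\widetilde\Theta\rangle\big).$$

With $\tilde z=z_{(\alpha-t^{-1/2})/2}$, define the convex and coercive function

$$\ell(w)=\tilde z\hat\sigma\|w\|+t\|w\|_3+t(m^{-1/2}+r^s)\sum_{k=1}^qr^{k-1}\|\langle B_w,T_k\rangle\|+\sup_{v\in H}|\langle B_w,R(v)\rangle|.\tag{2.2}$$

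Let $\hat w$ be its minimizer of smallest norm. The interval is

$$\mathrm{CI}=\widehat\Delta_{\hat w}\pm\ell(\hat w).\tag{2.3}$$

It uses neither $\Sigma$ nor $\sigma$.

If a matrix $\Sigma_0$ with $\|\Sigma-\Sigma_0\|\le\rho\le\delta$ is available, we may instead take $w_i=\langle Z_i,\Sigma_0^{-1}A\rangle/n$ and report

$$\widehat\Delta_w\pm\big\{\tilde z\hat\sigma\|w\|+t\|w\|_3+t\rho(m^{-1/2}+r^s)+trn^{-1/2}\big\}.\tag{2.4}$$

## 3. Theoretical analysis

### 3.1 Lower bounds

**Assumption 1 (Manifold).** The chart satisfies $\|f\|_s\le L$ and $\|f(u)-f(v)\|\ge\|u-v\|/L$ on $\mathbb B$.

**Assumption 2 (Design and noise).** The pairs $(Z_i,\varepsilon_i)$ are i.i.d. and centered, with $\varepsilon_i$ independent of $Z_i$. The eigenvalues of $\Sigma$ and the number $\sigma$ lie in $[1/L,L]$. Moreover, $\|\varepsilon_i\|_{\psi_2}\le L\sigma$, and $\|\langle Z_i,u\rangle\|_{\psi_2}\le L\|u\|_\Sigma$ for all $u$.

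Throughout, $\Sigma_0$ is a known matrix with eigenvalues in $[2/L,L/2]$. For $\rho\in[0,\infty]$, let $\mathcal P(\rho)$ contain the laws satisfying Assumption 2 and $\|\Sigma-\Sigma_0\|\le\rho$. Let $\mathcal G(\rho)$ be its subclass with Gaussian design, Gaussian noise and a known $\sigma$.

A *base chart* is a chart $f_0$ satisfying Assumption 1 with $L/2$ in place of $L$. Any $f$ with $\|f-f_0\|_s\le1/L$ then satisfies Assumption 1.

**Theorem 1 (Loss of the geometric gain).** Suppose $d\le N$ and $d/N^{(s-1)/s}\to\infty$. For any base charts $f_0$ and unit loadings $A$, there are charts $f$ with $\|f-f_0\|_s\to0$ such that

$$\mathcal L(f,A,\mathcal G(0))\ge\{1-o(1)\}\,2z\sqrt{V_{\rm euc}/N}.$$

The functions $V_{\rm tan}$ for $f$ and $f_0$ differ uniformly by $o(1)$. The bound remains true if coverage and length are considered only on $\|x\|\le\delta$.

**Theorem 2 (Cost of an unknown covariance).** Suppose $d\le N$, $p\ge d^2/L$ and $\delta^s\min(\rho,\delta)\ge N^{-1/2}$. Fix $\epsilon\in(0,1/L]$. For all large $N$, every base chart $f_0$ and every unit loading $A$, there is a chart $f$ with $\|f-f_0\|_s\le\epsilon$ such that

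$$\mathcal L(f,A,\mathcal G(\rho))\ge c\,\epsilon\,\delta^s\min(\rho,\delta).$$

Both results come from one construction. A ball of radius $c\delta$ contains exponentially many disjoint bumps, and the data cannot tell which bump holds the parameter. Smoothness allows each bump to move the manifold by about $\delta^s$ in any direction. The perturbed manifold can therefore imitate priors on a full $p$-dimensional tube of that radius.

**Remark 1.** *Take $f_0(x)=(x,0)$ and $A$ normal to this plane. For $k_N\to\infty$ arbitrarily slowly, the proof of Theorem 1 gives $\sup_xV_{\rm tan}(x)\le Ck_N^2/d$. The tangent benchmark, even when maximized over the manifold, then understates the minimax length by a factor of at least $c\sqrt d/k_N$.*

### 3.2 Attainability and sharp thresholds

**Theorem 3 (Upper bounds).** Suppose $d=o(N)$ and Assumption 1 holds. There is a deterministic choice $t=t_N$ for which (2.3) is honest over $\mathcal P(\infty)$ for all large $N$. The following bounds hold uniformly in $f$, $A$, $x$ and the law, with no upper restriction on $p$.

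(a) $\mathbb E|\mathrm{CI}|\le C(N^{-1/2}+\delta^{s+1})$.

(b) If $\sqrt N\delta^{s+1}\to0$, then $\sqrt N\,\mathbb E|\mathrm{CI}|\le2z\sqrt{V_{\rm euc}}+o(1)$.

(c) If $\sqrt N\delta^s\to0$, then $\sqrt N\,\mathbb E|\mathrm{CI}|\le2z\sqrt{V_{\rm tan}(x)}+o(1)$.

If $\rho\le\delta$, then for a suitable $t_N$ the interval (2.4) is honest over $\mathcal P(\rho)$ for all large $N$. It satisfies (a) and (b) on that class with $\rho\delta^s$ in place of $\delta^{s+1}$.

**Corollary 1 (Minimax rate).** If $d=o(N)$ and $p\ge d^2/L$, then for every $\rho\in[0,\infty]$,

$$\sup_{f,A}\mathcal L(f,A,\mathcal P(\rho))\asymp N^{-1/2}+\delta^s\min(\rho,\delta),$$

where the supremum is over charts satisfying Assumption 1 and unit loadings.

**Corollary 2 (Thresholds).** Suppose $d\to\infty$, $d=o(N)$ and $p\ge d^2/L$.

(a) For any $\rho$, intervals honest over $\mathcal P(\rho)$ with the length bound of Theorem 3(c) exist for all charts and loadings if and only if $d=o(N^{(s-1)/s})$.

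(b) We have $\sup_{f,A}\mathcal L(f,A,\mathcal P(\infty))=O(N^{-1/2})$ if and only if $d=O(N^{s/(s+1)})$.

(c) If $d\gg N^{(s-1)/s}$, the charts of Theorem 1 satisfy $\mathcal L(f,A,\mathcal G(0))=\{1+o(1)\}2z\sqrt{V_{\rm euc}/N}$. If also $d\ll N^{s/(s+1)}$, then (2.3) attains this length without knowing $\Sigma$.

**Remark 2.** *Above the second threshold, worst-case root-$N$ length holds exactly when $\rho\lesssim N^{-1/2}(N/d)^{s/2}$. This is much weaker than root-$N$ accuracy of the covariance. No knowledge of the covariance, Kronecker structure included, moves the first threshold.*

### 3.3 Perturbations of low-rank manifolds

Consider $p_1\times p_1$ matrices of fixed rank $r_1$, with the Frobenius norm. Let $U$ and $V$ be orthogonal, and let $\Lambda\succeq2I$ be an $r_1\times r_1$ diagonal matrix. A chart is

$$f_0(X_1,X_2,X_3)=U\begin{pmatrix}\Lambda+X_1&X_3^\top\\X_2&X_2(\Lambda+X_1)^{-1}X_3^\top\end{pmatrix}V^\top,\qquad d=r_1(2p_1-r_1),\quad p=p_1^2.$$

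This map does not decrease distances. Since $\|(\Lambda+X_1)^{-1}\|\le1$ on $\mathbb B$, its derivatives of each order are bounded independently of the dimensions. Thus $f_0$ is a base chart and $p\ge d^2/L$ once $L$ is large in terms of $s$ and $r_1$. Theorems 1 and 2 both apply.

For example, take $r_1=1$, $\Sigma_0=I$, singular vectors with entries $\pm p_1^{-1/2}$, and a single entry as the target. Then $V_{\rm tan}(0)\le2\sigma^2/p_1$ and $V_{\rm euc}=\sigma^2$. Suppose $N^{(s-1)/s}\ll p_1\ll N$. On the perturbed manifold, $V_{\rm tan}\to0$ uniformly over $\|x\|\le\delta$. Yet every honest interval has expected length at least $\{1-o(1)\}2z\sigma/\sqrt N$ somewhere in this set.

## 4. Conclusion

Finite smoothness guarantees the gain from covariance-weighted projection exactly when $d=o(N^{(s-1)/s})$. Beyond that point the manifold may give no reduction in variance. It still substitutes for knowledge of the design covariance up to $d\asymp N^{s/(s+1)}$, and this limit is sharp when $p\gtrsim d^2$.

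These findings do not contradict the Tucker results of Ke et al. (2026). They show that efficiency at sample sizes close to the dimension must use more than bounds on finitely many derivatives. We have not determined the unknown-covariance rate for $N\lesssim p\ll d^2$, and we do not claim that the intervals can be computed in polynomial time.

## Supplementary Material

### S1. Three elementary facts

First,

$$V_{\rm tan}^{1/2}=\sigma\sup_{\|v\|=1}\langle A,Jv\rangle/\|Jv\|_\Sigma.$$

Under the assumptions, $\|J\|\le L$ and the denominator is at least $L^{-3/2}$. Hence, for two such Jacobians,

$$|V_{\rm tan}^{1/2}(J)-V_{\rm tan}^{1/2}(J')|\le C\|J-J'\|.\tag{S.1}$$

Second, let $p_K$ be the density of $N$ independent $N(0,I+K)$ vectors. For symmetric $K,K'$ of operator norm at most $1/2$, Gaussian integration gives

$$\int p_Kp_{K'}/p_0=\det(I-KK')^{-N/2}.\tag{S.2}$$

Third, suppose two priors on the model satisfy $\Delta_A\ge\Delta_0+\kappa$ and $\Delta_A\le\Delta_0-\kappa$, respectively. Let $Q_+$ and $Q_-$ be the resulting laws of the sample. Then

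$$\mathrm{TV}(Q_+,Q_-)\le(1-2\alpha)/2\quad\Longrightarrow\quad\mathcal L\ge(1-2\alpha)\kappa.\tag{S.3}$$

Indeed, an honest interval meets both half-lines with $Q_+$-probability at least $1-2\alpha-\mathrm{TV}(Q_+,Q_-)$.

### S2. Hiding a tube in a manifold

Write $P_{\Theta,\Sigma}$ for the law of the sample under Gaussian design and noise.

**Lemma 1.** There is $c_0\in(0,1/2]$ with the following property. Let $d\le N$, $\eta=c_0\delta$, $\omega=L\eta2^{-d}$ and $M=2^d$. For any base chart $f_0$ and unit $A$, there are points $x_1,\dots,x_M$ of norm at most $\eta$ and a number $\Delta_0$ such that $\Theta_j=f_0(x_j)$ satisfies $|\langle A,\Theta_j\rangle-\Delta_0|\le\omega$, and the following holds.

Let $g$ range over $G<e^{d/4}$ labels. Let each $\nu_g$ be a finitely supported distribution on pairs $(b,\Sigma)$ with $\|b\|\le\beta\le\eta$ and $\|\Sigma-\Sigma_0\|_F\le\eta$. Put

$$\bar Q_g=\frac1M\sum_{j=1}^M\int P_{\Theta_j+b,\Sigma}\,d\nu_g(b,\Sigma).$$

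Then there are a map $f$ and priors $\pi_g$ on pairs $(x_j,\Sigma)$ such that:

(a) $\|f-f_0\|_s\le C\beta\delta^{-s}$ and $\sup\|f'-f_0'\|\le C\beta/\delta$;

(b) every atom $(x_j,\Sigma)$ of $\pi_g$ has $(f(x_j)-\Theta_j,\Sigma)$ in the support of $\nu_g$;

(c) the mixture $Q_g=\int P_{f(x),\Sigma}\,d\pi_g$ satisfies $\mathrm{TV}(Q_g,\bar Q_g)\le Ge^{-d/4}$.

*Proof.* **The points.** A maximal $\eta/4$-separated subset of the ball of radius $\eta$ has at least $4^d$ points, by a volume comparison. Their values $\langle A,f_0(x)\rangle$ lie in an interval of length $2L\eta$. Divide it into $2^d$ equal cells. One cell contains the values of at least $2^d$ points. Keep $M$ of these points, and let $\Delta_0$ be the midpoint of the cell.

**A second-moment bound.** Let $p_0$ be the density of $P_{f_0(0),\Sigma_0}$. Consider one of the laws $P_{\Theta_j+b,\Sigma}$, with density $p_*$. Put $\theta=\Theta_j+b-f_0(0)$, so that $\|\theta\|\le(L+1)\eta$. The vector $(Z,\,y-\langle Z,f_0(0)\rangle)$ is centered Gaussian with covariance

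$$\begin{pmatrix}\Sigma&\Sigma\theta\\\theta^\top\Sigma&\sigma^2+\theta^\top\Sigma\theta\end{pmatrix}.$$

After whitening by $\mathrm{diag}(\Sigma_0,\sigma^2)$, this equals $I+K$ with $\|K\|_F\le C\eta$. For small enough $c_0$, (S.2) yields

$$\int p_*^2/p_0\le\exp(N\|K\|_F^2)\le\exp(Cc_0^2d)\le Me^{-d/2}.$$

**Random assignment.** Independently for each $j$, draw a uniform label $g_j$ and then $(b_j,\Sigma_j)\sim\nu_{g_j}$. Let $p_j$ be the density of $P_{\Theta_j+b_j,\Sigma_j}$, and set

$$\tilde q_g=\frac GM\sum_j1\{g_j=g\}\,p_j.$$

Its expectation is the density $\bar q_g$ of $\bar Q_g$. By independence and the preceding bound,

$$\mathbb E\sum_g\int\frac{(\tilde q_g-\bar q_g)^2}{p_0}\le G\cdot\frac GM\cdot Me^{-d/2}.$$

By Cauchy–Schwarz, some realization has $\|\tilde q_g-\bar q_g\|_1\le Ge^{-d/4}<1$ for every $g$. Fix it. Every label then occurs, and we let $\pi_g$ be uniform on $\{(x_j,\Sigma_j):g_j=g\}$. Normalizing $\tilde q_g$ changes it by at most $Ge^{-d/4}$ in $L_1$. Thus (b) and (c) hold for any $f$ with $f(x_j)=\Theta_j+b_j$.

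**Interpolation.** Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Define

$$f(x)=f_0(x)+\sum_jb_j\,\chi\big(100\|x-x_j\|^2/\eta^2\big).$$

The bumps have disjoint supports, so $f(x_j)=\Theta_j+b_j$. Each derivative of $x\mapsto\chi(\|x\|^2)$ has operator norm bounded independently of $d$. Hence $\|(f-f_0)^{(k)}\|\le C\beta\eta^{-k}$ for $k\le q+1$. The increment of $(f-f_0)^{(q)}$ between $u$ and $v$ is therefore at most

$$C\beta\eta^{-q}\min(1,\|u-v\|/\eta)\le C\beta\eta^{-s}\|u-v\|^{s-q}.$$

This proves (a). ∎

Note that $\sqrt N\omega\le L\sqrt d\,2^{-d}\to0$ whenever $d\to\infty$.

### S3. Proof of Theorem 1

The hypothesis gives $d\to\infty$ and $\sqrt N\delta^s\to\infty$. Choose integers $k=k_N\to\infty$ with $k\le d^{1/4}$ and $k=o(\sqrt N\delta^s)$. Put

$$\tau=\sqrt{V_{\rm euc}/N},\qquad u=\frac{\Sigma_0^{-1}A}{A^\top\Sigma_0^{-1}A},\qquad\Gamma=\{i/k:i\in\mathbb Z,\ |i|\le k^2\}.$$

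Apply Lemma 1 with labels $g\in\Gamma$, taking $\nu_g$ to be the point mass at $(g\tau u,\Sigma_0)$. Here $G=2k^2+1$, and $\beta=Ck/\sqrt N\le\eta$ for large $N$. Part (a) gives $\|f-f_0\|_s\to0$ and $\sup\|f'-f_0'\|\le Ck/\sqrt d$. With (S.1), this proves the assertion about $V_{\rm tan}$ and the bound in Remark 1.

Let CI have coverage at least $1-\alpha$ and expected length at most $\ell$ on $\|x\|\le\delta$. Define

$$I=\{g\in\Gamma:\operatorname{dist}(\Delta_0+g\tau,\mathrm{CI})\le\omega\}.$$

Then $\#I\le k(|\mathrm{CI}|+2\omega)/\tau+1$ and $\#I\le G$. Since $\langle A,u\rangle=1$, every atom of $\pi_g$ satisfies $|\Delta_A-\Delta_0-g\tau|\le\omega$. Part (c) and $G^2e^{-d/4}\to0$ now give, uniformly in $g$,

$$\bar Q_g(g\in I)\ge1-\alpha-o(1),\qquad\mathbb E_{\bar Q_g}(\#I/k)\le\ell/\tau+o(1).\tag{S.4}$$

We finish with the classical Bayes argument for a normal mean. Draw $g$ and $j$ independently and uniformly, and draw the sample from $P_{\Theta_j+g\tau u,\Sigma_0}$. Put

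$$W=\frac{\sum_i\langle Z_i,u\rangle(y_i-\langle Z_i,\Theta_j\rangle)}{\tau\sum_i\langle Z_i,u\rangle^2},\qquad\varsigma^2=\frac{\tau^2}{\sigma^2}\sum_i\langle Z_i,u\rangle^2\sim\chi_N^2/N.$$

Given $g$, $j$ and the design, $W\sim N(g,\varsigma^{-2})$. Given $j$ and the sample, the posterior mass $\Pi(g)$ is proportional to $\varphi(\varsigma(W-g))$, where $\varphi$ is the standard normal density.

The event $\{|\varsigma-1|\le N^{-1/4},\ |W|\le k-\sqrt k\}$ has probability tending to one. Uniformly on this event, Riemann sums give $\sum_g\varphi(\varsigma(W-g))=k\{1+o(1)\}$ and

$$\sum_g\{\Pi(g)-\varphi(z)/k\}_+=\int\{\varphi-\varphi(z)\}_++o(1)=1-\alpha-2z\varphi(z)+o(1).$$

Consequently, on the same event,

$$\Pi(I)\le\varphi(z)\,\#I/k+1-\alpha-2z\varphi(z)+o(1).$$

Taking expectations and using (S.4), we obtain $\ell/\tau\ge2z-o(1)$. ∎

### S4. Proof of Theorem 2

Since $\delta^2\ge\delta^{s+1}\ge N^{-1/2}$, we have $d\ge\sqrt N$. For a small constant $c_1$, put

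$$\gamma=c_1\min(\rho,\delta),\qquad\beta_0=c_1\epsilon\delta^s,\qquad a=\Sigma_0^{-1/2}A/\|\Sigma_0^{-1/2}A\|.$$

Let $u$ be uniform on the vectors with coordinates $\pm(p-1)^{-1/2}$ in an orthonormal basis of $a^\perp$. Let $\nu_\pm$ be the law of the pair

$$b_u^\pm=\pm\beta_0\Sigma_0^{-1/2}(\gamma a-u),\qquad\Sigma_u=\Sigma_0^{1/2}\{I+\gamma(au^\top+ua^\top)\}\Sigma_0^{1/2}.$$

For small $c_1$, we have $\|b_u^\pm\|\le C\beta_0\le\eta$ and $\|\Sigma_u-\Sigma_0\|_F\le L\gamma\le\min(\rho,\eta)$. The eigenvalues of $\Sigma_u$ lie in $[1/L,L]$. Lemma 1 therefore gives a chart with $\|f-f_0\|_s\le Cc_1\epsilon\le\epsilon$, and priors $\pi_\pm$ within $\mathcal G(\rho)$. Moreover,

$$\langle A,b_u^\pm\rangle=\pm\beta_0\gamma\|\Sigma_0^{-1/2}A\|.\tag{S.5}$$

It remains to compare $\bar Q_+$ and $\bar Q_-$. Fix $j$ and a sign, and transform each observation to

$$W=\Sigma_0^{-1/2}Z,\qquad Y=y-\langle Z,\Theta_j\rangle.$$

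The identity $\{I+\gamma(au^\top+ua^\top)\}(\gamma a-u)=-(1-\gamma^2)u$ shows that, given $u$,

$$\operatorname{Cov}(W,Y)=\mp\beta_0(1-\gamma^2)u,\qquad\operatorname{Var}(Y)=v:=\sigma^2+\beta_0^2(1-\gamma^2).$$

The number $v$ depends on neither $u$ nor the sign.

Thus the pair $(\langle a,W\rangle,Y/\sqrt v)$ is standard normal, and so is the projection of $W$ onto $a^\perp$. Their joint covariance is $I+K_u$, where

$$K_u=\begin{pmatrix}0&\vartheta u^\top\\u\vartheta^\top&0\end{pmatrix},\qquad\vartheta=\big(\gamma,\ \mp\beta_0(1-\gamma^2)/\sqrt v\big)^\top,\qquad\|\vartheta\|\le Cc_1\delta.$$

Block multiplication gives $\det(I-K_uK_{u'})=(1-\|\vartheta\|^2\langle u,u'\rangle)^2$.

Let $u'$ be an independent copy of $u$, and put

$$\xi=\sqrt{p-1}\,\langle u,u'\rangle,\qquad\lambda=2N\|\vartheta\|^2/\sqrt{p-1}.$$

The condition $p\ge d^2/L$ gives $\lambda\le Cc_1^2\le1$. Since $\xi$ is a normalized sum of independent signs, $\mathbb Ee^{|\xi|}\le2e^{1/2}$. By (S.2), the chi-square divergence of the mixture over $u$ from the law with $K=0$ equals

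$$\mathbb E(1-\|\vartheta\|^2\langle u,u'\rangle)^{-N}-1\le\mathbb Ee^{\lambda|\xi|}-1\le\lambda(\mathbb Ee^{|\xi|}-1)\le Cc_1^2.$$

The law with $K=0$ is the same for both signs. The triangle inequality and averaging over $j$ give $\mathrm{TV}(\bar Q_+,\bar Q_-)\le Cc_1$.

By Lemma 1(c), $\mathrm{TV}(Q_+,Q_-)\le Cc_1+4e^{-d/4}$. This is at most $(1-2\alpha)/2$ for small $c_1$ and large $N$. In view of (S.5), we may apply (S.3) with

$$\kappa=\beta_0\gamma\|\Sigma_0^{-1/2}A\|-\omega.$$

Since $\beta_0\gamma\ge c_1^2\epsilon N^{-1/2}$ and $\omega=o(N^{-1/2})$, the theorem follows. ∎

### S5. Proof of Theorem 3

Throughout this section, $r\le1$ and $t\ge t_0$, where $t_0$ is a large constant. In particular, $n\ge m\ge t_0^2d$. Constants $C$ do not depend on $t$, while constants $C_t$ may.

**Lemma 2.** Let $\mathcal T$ lie in a ball of radius $a$ in $\mathbb R^k$. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered processes on $\mathcal T$ with continuous paths, all vanishing at one fixed point of $\mathcal T$. If $\|\xi_1(u)-\xi_1(v)\|_{\psi_1}\le K\|u-v\|$, then

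$$\mathbb E\sup_{u\in\mathcal T}\Big|\frac1n\sum_i\xi_i(u)\Big|\le CKa\big(\sqrt{k/n}+k/n\big).$$

*Proof.* This is standard chaining. An $a2^{-l}$-net of $\mathcal T$ has log-cardinality at most $Ck(l+1)$. By Bernstein's inequality and a union bound, the largest increment along a link at level $l$ has expectation at most

$$CKa2^{-l}\big\{\sqrt{k(l+1)/n}+k(l+1)/n\big\}.$$

Sum over $l\ge0$. ∎

**Lemma 3.** We have $\mathbb P(\|h\|>r)\le C/t$ and $\mathbb P(\hat\sigma<\sigma)\le C/t^2$. Also,

$$\mathbb E(\hat\sigma\mid\hat x)\le\sigma+C(\|h\|^2+tm^{-1/2}).$$

*Proof.* For $u\in\mathbb B$, put $\theta_u=f(u)-f(x)$ and

$$\xi_i(u)=\langle Z_i,\theta_u\rangle^2-\|\theta_u\|_\Sigma^2-2\varepsilon_i\langle Z_i,\theta_u\rangle.$$

These processes satisfy Lemma 2 with $K\le C$. By the definition of least squares, their average at $\hat x$ is at most $-L^{-3}\|h\|^2$. Markov's inequality gives

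$$\mathbb P(2^jr<\|h\|\le2^{j+1}r)\le\frac{C2^{j+1}r\sqrt{d/m}}{(2^jr)^2}\le\frac{C2^{-j}}t.$$

Summing over $j\ge0$ proves the first claim.

Given $\hat x$, the residual mean square has mean $\sigma^2+\|\theta_{\hat x}\|_\Sigma^2$ and variance at most $C/m$. The other claims follow from the inequalities of Chebyshev and Jensen. ∎

**Lemma 4.** Condition on $\hat x$, and suppose $\|h\|\le r$. For $l\le\lceil s\rceil$, a level-$l$ estimate satisfies

$$\|\mathbb E\hat h-h\|\le Cr^{\min(l,s)},\qquad\operatorname{Cov}(\hat h)\preceq CI/m.\tag{S.6}$$

Moreover, $\mathbb E\|\hat h\|^2\le Cr^2$. For independent level-$l$ estimates and any real $k$-linear form $\mathsf T$ with $k\le q$,

$$\begin{aligned}|\mathbb E\mathsf T[\hat h_1,\dots,\hat h_k]-\mathsf T[h,\dots,h]|&\le C\|\mathsf T\|r^{k-1+\min(l,s)},\\\operatorname{Var}\mathsf T[\hat h_1,\dots,\hat h_k]&\le C\|\mathsf T\|^2r^{2k-2}/m.\end{aligned}\tag{S.7}$$

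*Proof.* We first show that (S.6) implies the other claims. It gives $\mathbb E\|\hat h\|^2\le C(r^2+d/m)\le Cr^2$. The mean of $\mathsf T[\hat h_1,\dots,\hat h_k]$ is $\mathsf T[\mathbb E\hat h,\dots,\mathbb E\hat h]$, and telescoping gives the bias bound. The Efron–Stein inequality bounds the variance by

$$k(C/m)\|\mathsf T\|^2(\mathbb E\|\hat h\|^2)^{k-1}.$$

We now prove (S.6) by induction. It is immediate for $l=1$. Assume it at level $l$. The responses in (2.1) are $Y_i=\langle Z_i,\theta\rangle+\varepsilon_i$, where

$$\theta=T_1h+\zeta,\qquad\zeta=R(h)+\sum_{k=2}^q\big(T_k[h,\dots,h]-T_k[\hat h_1,\dots,\hat h_k]\big).$$

The vector $\zeta$ is independent of the new block. Taylor's theorem gives $\|R(h)\|\le Lr^s$. Applying (S.7) to $\langle u,T_k\rangle$ for unit vectors $u$ yields

$$\|\mathbb E\zeta\|\le Cr^{\min(l+1,s)},\qquad\operatorname{Cov}(\zeta)\preceq CI/m.$$

Independence of the $\hat h_j$ also gives $\mathbb E\|\theta\|^2\le C$.

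Let $S_{-i}$, $\mathcal E_{-i}$ and $\hat h_{-i}$ be defined without observation $i$, using the same threshold. Then $\mathcal E_{-i}\subset\mathcal E$. An $m'\times d$ matrix with independent isotropic $L$-sub-Gaussian rows has least singular value at least $\sqrt{m'}-C(\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). Since $\operatorname{Cov}(X_i)\succeq L^{-3}I$ and $m\ge t_0^2d$, it follows that $\mathbb P(\mathcal E_{-i}^c)\le2e^{-cm}$. On $\mathcal E$, for all real numbers $v_i$,

$$\Big\|S^{-1}\sum_iX_iv_i\Big\|^2\le\frac{2L^3}m\sum_iv_i^2.\tag{S.8}$$

**Bias.** We have

$$\mathbb E(\hat h\mid\zeta)=\mathbb P(\mathcal E)h+\Xi\zeta,\qquad\Xi=\mathbb E\Big(1_{\mathcal E}S^{-1}\sum_iX_iZ_i^\top\Big).$$

By (S.8), $\|\Xi\|\le C$. Also $e^{-cm}\le Cm^{-s/2}\le Cr^s$. This proves the bias bound at level $l+1$. It also shows that $\mathbb E(\hat h\mid\zeta)$ has covariance at most $CI/m$.

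**Conditional variance.** Fix $\zeta$ and a unit vector $a$. On $\mathcal E_{-i}$, the Sherman–Morrison formula gives

$$|a^\top(\hat h-\hat h_{-i})|\le|a^\top S_{-i}^{-1}X_i|\,|Y_i-X_i^\top\hat h_{-i}|.$$

Integrate first over observation $i$, using Cauchy–Schwarz and fourth moments. Then bound $\hat h_{-i}$ as in (S.8). The second moment on $\mathcal E_{-i}$ is at most $C(1+\|\theta\|^2)/m^2$.

Off $\mathcal E_{-i}$ we have $\hat h_{-i}=0$. There, (S.8) and Cauchy–Schwarz bound the second moment by $C(1+\|\theta\|^2)e^{-cm}$. Efron–Stein now gives

$$\operatorname{Var}(a^\top\hat h\mid\zeta)\le\sum_i\mathbb E\big[\{a^\top(\hat h-\hat h_{-i})\}^2\mid\zeta\big]\le C(1+\|\theta\|^2)/m.$$

The law of total variance completes the induction. ∎

**Coverage of (2.3).** For any weights,

$$\widehat\Delta_w-\Delta_A=\sum_iw_i\varepsilon_i+\sum_{k=1}^q\big\langle B_w,\ T_k[\hat h_1,\dots,\hat h_k]-T_k[h,\dots,h]\big\rangle-\langle B_w,R(h)\rangle.\tag{S.9}$$

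Condition on the two pilot blocks and the design of the main sample. This fixes $w=\hat w$. Suppose $\|h\|\le r$ and $\hat\sigma\ge\sigma$. We compare the three terms of (S.9) with (2.2).

For the first term,

$$\mathbb P\Big(\Big|\sum_iw_i\varepsilon_i\Big|>\tilde z\sigma\|w\|+t\|w\|_3\Big)\le\alpha-t^{-1/2}+C/t.$$

This is trivial if $w=0$. If $\|w\|_3^3\le\|w\|^3/t$, it follows from the Berry–Esseen theorem. Otherwise $t\|w\|_3\ge t^{2/3}\|w\|$, and Chebyshev's inequality applies.

By (S.7) and Chebyshev's inequality, the absolute value of the second term exceeds the third summand of (2.2) with probability at most $C/t^2$. The last term is bounded by the fourth summand, because $h\in H$.

Together with Lemma 3, the probability of non-coverage is at most $\alpha-t^{-1/2}+C/t$. This is at most $\alpha$ for $t\ge t_0$.

**Length of (2.3).** Condition on $\hat x$, now with no restriction on $h$. Let $\Phi$ be either $\Sigma^{-1}A$ or $\Phi_{\hat x}(A)$. In both cases,

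$$\|\Phi\|\le C,\qquad T_1^\top(A-\Sigma\Phi)=0.$$

Compare $\hat w$ with the weights $w_i=\langle Z_i,\Phi\rangle/n$. Writing $\widehat\Sigma$ for the second-moment matrix of the main sample, we have

$$\mathbb E\|w\|\le\|\Phi\|_\Sigma/\sqrt n,\qquad\mathbb E\|w\|_3\le Cn^{-2/3},\qquad B_w=(A-\Sigma\Phi)+(\Sigma-\widehat\Sigma)\Phi.$$

Each map $T_k$ is $C$-Lipschitz on $\mathbb B^k$. By Taylor's theorem for $f'$, the map $R$ is $Lr^{s-1}$-Lipschitz on the convex set $H$. All these maps vanish at zero. Apply Lemma 2 to the centered versions of $\langle Z_i,\Phi\rangle\langle Z_i,T_k[\cdot]\rangle$ and $\langle Z_i,\Phi\rangle\langle Z_i,R(\cdot)\rangle$. Since $\sqrt{d/n}\le r$, we obtain

$$\mathbb E\|\langle(\Sigma-\widehat\Sigma)\Phi,T_k\rangle\|\le Cr,\qquad\mathbb E\sup_{v\in H}|\langle(\Sigma-\widehat\Sigma)\Phi,R(v)\rangle|\le Cr^{s+1}.$$

The vector $A-\Sigma\Phi$ contributes nothing to the $k=1$ term in (2.2), and each term with $k\ge2$ carries a factor $r$. Given $\hat x$, the variables $\hat\sigma$ and $w$ are independent. Therefore

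$$\mathbb E\{\ell(\hat w)\mid\hat x\}\le\tilde z\,\mathbb E(\hat\sigma\mid\hat x)\frac{\|\Phi\|_\Sigma}{\sqrt n}+Ctn^{-2/3}+Ctr(m^{-1/2}+r^s)+Lr^s\|A-\Sigma\Phi\|.$$

Fix $t$ and let $N\to\infty$. Then $r\le C_t\delta\to0$ and $\tilde z\sqrt{N/n}\le z+Ct^{-1/2}$. Lemma 3 gives $\mathbb E\|h\|^2\le r^2+C/t$. The choice $\Phi=\Sigma^{-1}A$ yields

$$\sqrt N\,\mathbb E|\mathrm{CI}|\le2z\sqrt{V_{\rm euc}}+Ct^{-1/2}+C_t\sqrt N\delta^{s+1}+o(1).\tag{S.10}$$

The hypothesis of (c) forces $s>1$. In that case, (S.1) and Lemma 3 give

$$\mathbb E\sqrt{V_{\rm tan}(\hat x)}\le\sqrt{V_{\rm tan}(x)}+Cr^{\min(s-1,1)}+C/t.$$

The choice $\Phi=\Phi_{\hat x}(A)$ then yields

$$\sqrt N\,\mathbb E|\mathrm{CI}|\le2z\sqrt{V_{\rm tan}(x)}+Ct^{-1/2}+C_t\sqrt N\delta^s+o(1).\tag{S.11}$$

All bounds are uniform in $f$, $A$, $x$ and the law.

If $\sqrt N\delta^{s+1}$ does not tend to zero, take $t=t_0$. Otherwise, let $t_N\to\infty$ so slowly that $r\le1$ and every term of (S.10) and (S.11) that vanishes for fixed $t$ still vanishes. This proves (a)–(c).

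**The interval (2.4).** Put $\Phi=\Sigma_0^{-1}A$, so that $\|A-\Sigma\Phi\|\le L\rho$. The error is

$$\sum_iw_i\varepsilon_i+\langle A-\Sigma\Phi,\widetilde\Theta-\Theta\rangle+\langle(\Sigma-\widehat\Sigma)\Phi,\widetilde\Theta-\Theta\rangle.$$

The first term is handled as before. Condition on $\hat x$ with $\|h\|\le r$. By Lemma 4 and $\|R(h)\|\le Lr^s$, the second term has root mean square at most $C\rho(m^{-1/2}+r^s)$. The third has root mean square at most $Cr/\sqrt n$, because $\widetilde\Theta$ is independent of the main sample and $\mathbb E\|\widetilde\Theta-\Theta\|^2\le Cr^2$. Chebyshev's inequality gives honesty for $t\ge t_0$.

Since $\rho\le\delta\to0$, the expected length satisfies (S.10) with $\rho\delta^s$ in place of $\delta^{s+1}$. Choose $t_N$ as above. ∎

### S6. Proofs of the corollaries

*Corollary 1.* The upper bound is Theorem 3, using (2.3) when $\rho>\delta$ and (2.4) otherwise.

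For the lower bound, take $f(x)=(x,0)$, let $A$ be the first coordinate vector, and compare $\Theta=\pm cN^{-1/2}A$ under $\mathcal G(0)$. The Kullback–Leibler divergence is at most $2L^3c^2$. Pinsker's inequality and (S.3) give a bound of order $N^{-1/2}$. When the second term of the rate exceeds $N^{-1/2}$, apply Theorem 2 with this flat base chart and $\epsilon=1/L$. ∎

*Corollary 2.* Note that

$$\sqrt N\delta^s=\big(d/N^{(s-1)/s}\big)^{s/2},\qquad\sqrt N\delta^{s+1}=\big(d/N^{s/(s+1)}\big)^{(s+1)/2}.$$

Part (b) now follows from Corollary 1. Part (c) follows from Theorems 1 and 3. Sufficiency in (a) is Theorem 3(c).

For necessity in (a), pass to a subsequence on which $\sqrt N\delta^s$ is bounded away from zero. Take the flat base chart and a unit loading $A$ normal to it. Apply Lemma 1 with two labels and point masses at $(\pm c_2N^{-1/2}A,\Sigma_0)$.

For small enough $c_2$, the resulting chart satisfies Assumption 1. By Lemma 1(a) and (S.1), $V_{\rm tan}\le C/d\to0$ uniformly in $x$ and the law. On the other hand, Pinsker's inequality for each $j$ and Lemma 1(c) give

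$$\mathrm{TV}(Q_+,Q_-)\le Cc_2+4e^{-d/4}.$$

By (S.3), $\sqrt N\mathcal L(f,A,\mathcal G(0))$ stays bounded away from zero. No honest interval can therefore satisfy the bound of Theorem 3(c). ∎
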